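# A sharp bicriteria lower bound for the partial covering 0–1 integer program under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the partial covering 0–1 integer program (PCIP), up to $p$ covering constraints may be violated. Takazawa, Mizuno and Kitahara gave a $\max\{f,p+1\}$-approximation algorithm for instances with at most $f$ variables per constraint. Stopped early, their algorithm has ratio $\max\{f,1+1/\delta\}$ and violates at most $(1+\delta)p$ constraints. Fix $0<\delta\le 1/3$, let $L=\ln(1/\delta)$, and assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. We prove that this ratio is optimal up to a factor $1-\varepsilon$ whenever $f\ge C(\varepsilon)L^2\ln(2L)$. For every $f\ge L$ we determine the optimal ratio up to an absolute constant factor, and this shows that the order $L^2\ln L$ cannot be lowered.

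**keywords:** Hardness of approximation, Partial covering 0–1 integer program, Bicriteria approximation, Small-set expansion.

## 1 Introduction

Given $M=\{1,\dots,m\}$, $N=\{1,\dots,n\}$, numbers $c_j\ge0$, $u_{ij}\ge0$, $d_i>0$ and an integer $p\ge0$, the partial covering 0–1 integer program is

$$
\text{PCIP}\left|\begin{array}{lll}\min&\sum_{j\in N}c_jx_j\\ \text{s.t.}&\sum_{j\in N}u_{ij}x_j+d_iz_i\ge d_i,&\forall i\in M,\\&\sum_{i\in M}z_i\le p,\\&x_j,z_i\in\{0,1\},&\forall j\in N,\ \forall i\in M.\end{array}\right.\tag{1}
$$

Suppose that each row of $(u_{ij})$ has at most $f\ge2$ nonzero entries. Takazawa, Mizuno and Kitahara [12] obtain the ratio $\max\{f,p+1\}$ by a primal-dual method and ask whether the ratio $f$ is always attainable. A positive answer is not expected, because PCIP inherits hardness from the densest $k$-subgraph problem [10]. We ask how many additional violations the ratio $f$, or a larger ratio, requires.

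Fix $f$ and a rational $\delta>0$, and let $OPT$ be the optimal value of (1). An *$(\alpha,\delta)$-algorithm* is a randomized polynomial-time algorithm that, on every feasible instance, returns with probability at least $2/3$ a solution that costs at most $\alpha\,OPT$ and violates at most $(1+\delta)p$ rows. Let $\alpha^*(f,\delta)$ be the infimum of the attainable $\alpha$. With a different stopping rule, the algorithm and analysis of [12] give

$$\alpha^*(f,\delta)\le\max\{f,\,1+1/\delta\}.\tag{2}$$

For $p\ge1$ the number of violations is in fact strictly below $(1+\delta)p$, so the theorem of [12] is the case $\delta=1/p$ (see Lemma 5). Table 1 shows how far (2) can be improved. Here $0<\delta\le1/3$ and

$$L=\ln\frac1\delta,\qquad \psi=\min\Big\{1,\ \frac{f}{L^2\ln(ef/L)}\Big\}.\tag{3}$$

Table 1: Bounds on $\alpha^*(f,\delta)$. The lower bounds assume the Small-Set Expansion Hypothesis (SSEH) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

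| Range | Lower bound | Upper bound |
|---|---|---|
| $f\ge2$ | $f$ [5, 8] | $\max\{f,1+1/\delta\}$ (from [12]) |
| $f\ge C(\varepsilon)L^2\ln(2L)$ | $(1-\varepsilon)\max\{f,1+1/\delta\}$ (this paper) | $\max\{f,1+1/\delta\}$ (from [12]) |
| $f\ge L$ | $\Omega(f+\psi/\delta)$ (this paper) | $O(f+\psi/\delta)$ (this paper) |

Xie and Ahmed [13] obtain the curve $1+1/\delta$ for chance-constrained covering with continuous variables, and they prove an inapproximability result for the case without additional violations. Shi et al. [11] give a bicriteria algorithm for the partial set multi-cover problem, in which the relative error is measured on the satisfied rows.

The closest lower bound is due to Ghoshal and Lee [3]. Under SSEH, they determine the approximability of densest $k$-subhypergraph of arity $f$, for vertex sets of density below $2^{-f}$, up to a factor $O(f^3)$. They treat other predicates up to factors that depend on the arity. Subsampling turns their gap into a bound of order $1/(\delta L^4)$ in our setting when $f\ge L$. Manurangsi [6] proves a nearly perfect gap for hypergraph bisection under SSEH, using very large hyperedges. To find the leading constant in (2), one needs an almost lossless reduction whose rows are shorter than the gap.

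**Contribution**

Assuming SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we prove the following.

- The bound (2) is optimal up to a factor $1-\varepsilon$ when $f\ge C(\varepsilon)L^2\ln(2L)$ (Theorem 1). Consequently, the least $\delta$ that permits the ratio $f$ is $(1+o(1))/f$ as $f\to\infty$ (Corollary 1).
- For all $f\ge L$, we have $\alpha^*(f,\delta)=\Theta(f+\psi/\delta)$ with absolute constants (Theorems 2 and 3). The upper bound is unconditional.

Thus, as $\delta\to0$, the primal-dual bound is asymptotically exact if $f/(L^2\ln L)\to\infty$, and it can be beaten by an unbounded factor if $f/(L^2\ln L)\to0$. The instances we construct have unit costs, 0–1 coefficients and equal demands. The lower bounds concern fixed $\delta$ and growing $p$. For fixed $p$, enumerating the violated rows gives the ratio $f$.

**Assumption and Notation**

A set $S\subseteq N$ has cost $c(S)=\sum_{j\in S}c_j$, and it *satisfies* row $i$ if $\sum_{j\in S}u_{ij}\ge d_i$. Expectations over a finite set use the uniform distribution, and the *density* of a subset is its probability. For a regular graph on $V$, let $T$ be its random walk operator and let $\langle g,h\rangle=\mathbb E[gh]$.

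**SSEH** [8]. *For every $\eta>0$ there is $\mu\in(0,1)$ such that it is NP-hard to distinguish the following cases for a regular graph.*

- *Yes: some $W\subseteq V$ of density $\mu$ has $\langle 1_W,T1_W\rangle\ge(1-\eta)\mu$.*
- *No: every $W\subseteq V$ of density $\mu$ has $\langle 1_W,T1_W\rangle\le\eta\mu$.*

Sections 2 and 3 assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. SSEH implies the Unique Games Conjecture [8], under which vertex cover in $f$-uniform hypergraphs is NP-hard to approximate within any constant below $f$ [5]. This is a case of PCIP with $p=0$, so

$$\alpha^*(f,\delta)\ge f.\tag{4}$$

## 2 Main reduction

We proceed in three steps.

1. We state a hard problem on bipartite graphs (Lemma 1), whose proof is given in Section 3.
2. We turn such a graph into an instance of PCIP and compute the gap (Lemma 2).
3. We choose the parameters.

In a biregular bipartite multigraph with sides $\mathcal A$ and $\mathcal B$, we write $(a,b)$ for the ends of a uniformly random edge.

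**Lemma 1.** *Fix positive integers $P,Q$ and numbers $\lambda,\xi,s,t\in(0,1)$ with $stPQ\ge1$. Under SSEH, it is NP-hard to distinguish the following cases for a biregular bipartite multigraph.*

- *Yes: there is $X\subseteq\mathcal A$ of density at most $(1+\xi)\lambda P/Q$ such that $\Pr[a\in X\mid b]\ge(1-\xi)/Q$ for at least a $(1-\xi)(1-\lambda)\lambda$ fraction of the vertices $b$.*
- *No: all $F:\mathcal A\to[0,1]$ and $H:\mathcal B\to[0,1]$ satisfy*
$$\mathbb E[F(a)H(b)]\le(\mathbb EF)^{1-s}(\mathbb EH)^{1-t}+\xi.\tag{5}$$

**The main reduction**

**Input:** A graph as in Lemma 1, integers $1\le r\le f$, and $\varepsilon,\delta>0$.

**Step 1:** Create a variable of cost 1 for each $(a,\ell)\in\mathcal A\times\{1,\dots,f\}$.

**Step 2:** For each $b\in\mathcal B$ and each sequence of $f$ edges $(a_1,b),\dots,(a_f,b)$, with repetitions allowed, create the row $\sum_{\ell=1}^f x_{(a_\ell,\ell)}\ge r$.

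**Step 3:** Set $p=\lfloor(1-(1+\varepsilon)\delta)m\rfloor$.

The instance is feasible and has polynomial size. A uniformly random row consists of a uniform $b$ and $f$ independent edges at $b$. By Step 3, a set that violates at most $(1+\delta)p$ rows satisfies at least

$$m-(1+\delta)p\ge\varepsilon\delta m\tag{6}$$

rows.

**Lemma 2.** *For each $\varepsilon\in(0,1/100]$ there is $\delta_0>0$ such that the following hold for all $\delta<\delta_0$.*

*(a) If positive integers $P,Q$ satisfy $PQ\ge2\varepsilon^{-2}L\ln(2Q)$ and $f\ge6\varepsilon^{-2}LQ$, then $\alpha^*(f,\delta)\ge(1-9\varepsilon)/(P\delta)$.*

*(b) If $f\ge L$, then $\alpha^*(f,\delta)=\Omega(1/(L\delta))$.*

*Proof.* Take $\lambda=(1+2\varepsilon)\delta$ and $\xi=\delta^3/f$. In (b), take $P=\lceil10L\rceil$ and $Q=1$. The remaining parameters and two auxiliary numbers $\nu,\theta$ are as follows.

| | $s$ | $t$ | $r$ | $\nu$ | $\theta$ |
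|---|---|---|---|---|---|
| (a) | $\varepsilon/\ln(2Q)$ | $\varepsilon/(2L)$ | $\lceil(1-2\varepsilon)f/Q\rceil$ | $(1-6\varepsilon)/Q$ | $(1-3\varepsilon)/Q$ |
| (b) | $1/5$ | $1/(2L)$ | $f$ | $e^{-5}$ | $e^{-2}$ |

In both cases $stPQ\ge1$, so Lemma 1 applies.

*Yes case.* Select $X\times\{1,\dots,f\}$, and consider a random row at a vertex $b$ with $\Pr[a\in X\mid b]\ge(1-\xi)/Q$. In (a), its left side is binomial with mean at least $(1-\varepsilon)f/Q$. By the Chernoff bound, the row is violated with probability at most $\exp(-\varepsilon^2f/(2Q))\le\delta^3$. In (b), it is violated with probability at most $f\xi=\delta^3$. For small $\delta$, the fraction of satisfied rows is therefore at least

$$(1-\delta^3)(1-\xi)(1-\lambda)\lambda\ge(1+\varepsilon)\delta.$$

So the selected set is feasible, and

$$OPT\le(1+3\varepsilon)\delta Pn/Q.\tag{7}$$

*No case.* Let $S$ be any set of at most $\nu n$ variables. Let $F(a)$ be the fraction of indices $\ell$ with $(a,\ell)\in S$, so that $\mathbb EF\le\nu$. Let $H(b)$ be the indicator of $\mathbb E[F(a)\mid b]>\theta$, and put $h=\mathbb EH$. By (5), $\theta h\le\nu^{1-s}h^{1-t}+\xi$. If $h\ge\delta^2$, then

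$$\theta\le\nu^{1-s}e^{2tL}+\delta/f.$$

In (a), we have $\nu^{-s}\le(2Q)^s=e^\varepsilon$, so the right side is at most

$$\frac{(1-6\varepsilon)e^{2\varepsilon}+\delta}{Q}\le\frac{1-4\varepsilon+\delta}{Q}<\theta.$$

In (b), it is at most $e^{-3}+\delta<\theta$. Hence $h<\delta^2$ in both cases.

If $H(b)=0$, the left side of a random row at $b$ is a sum of independent indicators with total mean at most $\theta f$. In (a), the Chernoff bound shows that the row is satisfied with probability at most $\exp(-\varepsilon^2f/(3Q))\le\delta^2$. In (b), the arithmetic-geometric mean inequality gives the bound $\theta^f\le\delta^2$. Thus $S$ satisfies at most $2\delta^2m<\varepsilon\delta m$ rows. By (6), it violates more than $(1+\delta)p$ rows.

By (7), an $(\alpha,\delta)$-algorithm with $\alpha\le\nu Q/((1+3\varepsilon)P\delta)$ would distinguish the two cases. Substituting the parameters proves (a) and (b). □

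**Theorem 1.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\varepsilon>0$ there is $C$ such that, for all $\delta\le1/3$ and $f\ge CL^2\ln(2L)$,*

$$\alpha^*(f,\delta)\ge(1-\varepsilon)\max\{f,1+1/\delta\}.$$

*Proof.* It suffices to obtain the factor $1-10\varepsilon$ for $\varepsilon\le1/100$. By (4), we may assume $f<1+1/\delta$. For large $C$, this forces $\delta$ below any prescribed constant depending on $\varepsilon$.

Take $P=1$ and $Q=\lceil4\varepsilon^{-2}L\ln L\rceil$. For small $\delta$ we have $\ln(2Q)\le2\ln L$, so the conditions of Lemma 2(a) hold if $C\ge30\varepsilon^{-4}$. Therefore $\alpha^*(f,\delta)\ge(1-9\varepsilon)/\delta\ge(1-10\varepsilon)(1+1/\delta)$. □

**Corollary 1.** *An $(f,1/(f-1))$-algorithm exists. Under the assumptions of Theorem 1, for every $\varepsilon\in(0,1)$ and all sufficiently large $f$, no $(f,(1-\varepsilon)/f)$-algorithm exists.*

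*Proof.* The first statement follows from Lemma 5 below. For $\delta=(1-\varepsilon)/f$ and large $f$, Theorem 1 applies with $\varepsilon/2$ and gives $\alpha^*(f,\delta)\ge(1-\varepsilon/2)f/(1-\varepsilon)>f$. □

**Theorem 2.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For all $\delta\le1/3$ and $f\ge L$, we have $\alpha^*(f,\delta)=\Omega(f+\psi/\delta)$.*

*Proof.* Put $\varepsilon=1/100$ and $C_0=6\varepsilon^{-2}$. By (4), it suffices to prove the bound $\Omega(\psi/\delta)$ for $\delta<\delta_0$. If $f<C_0L$, then $\psi=O(1/L)$ and Lemma 2(b) applies. Otherwise, apply Lemma 2(a) with

$$Q=\Big\lfloor\frac f{C_0L}\Big\rfloor,\qquad P=\Big\lceil\frac{2L\ln(2Q)}{\varepsilon^2Q}\Big\rceil=O\Big(1+\frac{L^2\ln(ef/L)}f\Big)=O(1/\psi).\qquad\square$$

## 3 The bipartite graph

This section proves Lemma 1. The use of randomly permuted tuples of vertices comes from Raghavendra, Steurer and Tulsiani [8, 9]. Inequality (5) is an approximate hypercontractive inequality. We prove it by an induction with third-order error terms, in the manner of De, Mossel and Neeman [2]. The next lemma controls those terms. We ignore graphs of bounded size, so $\mu|V|$ is an integer that is at least 2.

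**Lemma 3.** *In the No case of SSEH, $\mu\le16\eta$. Moreover, given $K\ge1$ and $\omega>0$, the following holds in the No case for all sufficiently small $\eta$: every $g:V\to[-1,1]$ with $\mathbb Eg^2\le K\mu$ has $\mathbb E|Tg|^3\le\omega\mu$.*

*Proof.* Let $U,U'$ have density at most $J\mu$, where $J\ge1$. Each splits into at most $4J$ pieces of density at most $\mu/2$. Any two pieces lie in a common set of density $\mu$, so

$$\langle1_U,T1_{U'}\rangle\le16J^2\eta\mu.\tag{8}$$

Taking $U=U'=V$ and $J=1/\mu$ gives $\mu\le16\eta$.

For $\tau\in(0,1)$, let $U=\{|Tg|>\tau\}$ and $U'=\{|g|>\tau^3\}$. Since $\mathbb E(Tg)^2\le\mathbb Eg^2$, their densities are at most $K\mu/\tau^2$ and $K\mu/\tau^6$. From $|g|\le\tau^3+1_{U'}$ and (8), we obtain

$$\mathbb E|Tg|^3\le\tau\,\mathbb E(Tg)^2+\langle1_U,T|g|\rangle\le(2\tau K+16K^2\tau^{-12}\eta)\mu.$$

Choose $\tau$ small, and then $\eta$ small. □

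Fix the parameters of Lemma 1. We take $\eta$ sufficiently small in terms of these parameters, and take $\mu$ from SSEH. We may assume $\mu\le16\eta$, since otherwise there are no No instances. Put

$$R=\lceil\lambda/(Q\mu)\rceil,\qquad R'=\lfloor(1-\xi/4)R\rfloor.$$

For small $\eta$,

$$\lambda\le QR\mu\le(1+\xi)\lambda,\qquad R'/R\ge1-\xi/2.\tag{9}$$

Let $\mathcal A=V^{PR}$ and $\mathcal B=V^{QR}$. We regard their elements as sequences of $R$ blocks, of lengths $P$ and $Q$ respectively. The graph has one edge $(a,b)$ for each outcome of the following experiment.

**The edge experiment**

**Step 1:** Draw $\bar a\in\mathcal A$ and $\bar b\in\mathcal B$. All entries are uniform and independent, except that for each $k\le R'$ the $k$th blocks of $\bar a$ and $\bar b$ share their first entry.

**Step 2:** Replace every entry of each tuple, independently, by a random neighbor.

**Step 3:** Permute all the entries of each tuple, using two independent uniform permutations. Call the results $a$ and $b$.

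Both $a$ and $b$ are uniform, so the graph is biregular. Its size is polynomial because $R$ is a constant.

**Lemma 4.** *If $\eta$ is sufficiently small, then (5) holds in the No case of SSEH.*

*Proof.* By averaging over the permutations, we may assume that $F$ and $H$ are symmetric, and omit Step 3.

We use the following fact twice. If $Y$ is a symmetric function of independent, identically distributed variables $Z_1,\dots,Z_q$, then

$$\operatorname{Var}\mathbb E[Y\mid Z_1]\le(\operatorname{Var}Y)/q.\tag{10}$$

Indeed, the $q$ functions $\mathbb E[Y\mid Z_\ell]-\mathbb EY$ have equal norms and are projections of $Y-\mathbb EY$ onto mutually orthogonal subspaces.

Let $F_k$ and $H_k$ be the conditional expectations of $F(a)$ and $H(b)$ given the first $k$ blocks of $\bar a$ and $\bar b$. Then $F_k$ depends only on $\bar a$, and $H_k$ depends only on $\bar b$. Given the first $R'$ blocks, $a$ and $b$ are independent. Hence

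$$\mathbb E[F(a)H(b)]=\mathbb E[F_{R'}H_{R'}].\tag{11}$$

Fix $k\le R'$ and condition on the first $k-1$ blocks. The increments $D=F_k-F_{k-1}$ and $D'=H_k-H_{k-1}$ have mean zero. Let $\sigma$ and $\sigma'$ be their standard deviations.

*Second moments.* The increments $D$ and $D'$ are symmetric functions of $P$ and $Q$ entries respectively, and they are independent given the shared entry $v$. By Cauchy–Schwarz and (10),

$$\mathbb E[DD']=\mathbb E\big[\mathbb E[D\mid v]\,\mathbb E[D'\mid v]\big]\le\frac{\sigma\sigma'}{\sqrt{PQ}}\le\sqrt{st}\,\sigma\sigma'.\tag{12}$$

*Third moments.* Reveal the entries of the $k$th block of $\bar a$ one at a time. Given all earlier entries $\bar a_{<\ell}$, revealing $\bar a_\ell$ changes the conditional expectation of $F(a)$ by $(Tg)(\bar a_\ell)$, where

$$g(v)=\mathbb E[F(a)\mid\bar a_{<\ell},\,a_\ell=v]-\mathbb E[F(a)\mid\bar a_{<\ell}].$$

The entries $a_\ell,\dots,a_{PR}$ are still independent and uniform, and there are at least $\xi R/4$ of them. The conditional expectation of $F(a)$ given these entries is symmetric in them and has variance at most 1. Thus (10) and (9) give

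$$\mathbb Eg^2\le\frac4{\xi R}\le K\mu,\qquad K=\frac{4Q}{\xi\lambda}.$$

The constant $K$ does not depend on $\eta$. For any prescribed $\omega>0$ and small enough $\eta$, Lemma 3 and the triangle inequality for the 3-norm yield

$$\mathbb E|D|^3\le P^3\omega\mu,\qquad\mathbb E|D'|^3\le Q^3\omega\mu,\tag{13}$$

where the second bound is proved in the same way as the first.

*Induction.* Let $\Psi(x,y)=(x+\zeta)^{1-s}(y+\zeta)^{1-t}$, where $\zeta>0$ is so small that

$$xy\le\Psi(x,y)\le x^{1-s}y^{1-t}+\xi/2\quad\text{on }[0,1]^2.\tag{14}$$

The third derivatives of $\Psi$ on $[0,1]^2$ are bounded in terms of $\zeta$. Expand $\Psi(F_k,H_k)$ around $(x,y)=(F_{k-1},H_{k-1})$. The linear term has mean zero. Put $\phi=\sigma/(x+\zeta)$ and $\phi'=\sigma'/(y+\zeta)$. By (12), the mean of the quadratic term is at most

$$\tfrac12\Psi(x,y)\Big(-s(1-s)\phi^2+2(1-s)(1-t)\sqrt{st}\,\phi\phi'-t(1-t)\phi'^2\Big)\le0.$$

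By (13), the mean of the remainder is at most $C_\zeta(P^3+Q^3)\omega\mu$, where $C_\zeta$ depends only on $\zeta$. Summing over the $R'\le2/\mu$ steps gives

$$\mathbb E\Psi(F_{R'},H_{R'})\le\Psi(\mathbb EF,\mathbb EH)+2C_\zeta(P^3+Q^3)\omega.$$

Choose $\omega$ so that the last term is at most $\xi/2$. Then (11) and (14) give (5). □

*Proof of Lemma 1.* The No case is Lemma 4. In the Yes case, a two-step walk from a uniform vertex of $W$ ends outside $W$ with probability at most $2\eta$. Let $W_0$ consist of the vertices of $W$ from which this probability is at most $\xi/2$. If $\eta\le\xi^2/4$, Markov's inequality shows that $W_0$ has density at least $(1-\xi)\mu$.

Let $X$ be the set of tuples in $\mathcal A$ that have an entry in $W$. By (9), its density is at most $PR\mu\le(1+\xi)\lambda P/Q$. The fraction of tuples $b$ with an entry in $W_0$ is at least

$$1-e^{-(1-\xi)\lambda}\ge(1-\xi)(1-\lambda)\lambda.$$

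Condition on such a tuple $b$, and fix one of its entries in $W_0$. The permutation that produced $b$ is still uniform, because the tuple before permutation was uniform. So this entry came from a shared position with probability $R'/(QR)$. In that event, the corresponding entry of $a$ is the end of a two-step walk from it. Hence

$$\Pr[a\in X\mid b]\ge(1-\xi/2)^2/Q\ge(1-\xi)/Q.\qquad\square$$

## 4 Matching algorithms

No complexity assumption is used in this section. We first derive (2) from the analysis in [12].

**Lemma 5.** *For every $\delta>0$, a deterministic polynomial-time algorithm finds a set of cost at most $\max\{f,1+1/\delta\}\,OPT$ that violates either no row or fewer than $(1+\delta)p$ rows.*

*Proof.* Let $\alpha=\max\{f,1+1/\delta\}$. We may assume that the empty set is infeasible. As in [12], guess a most expensive variable $h$ of an optimal solution, select it, and delete all more expensive variables. The residual instance has optimal value $OPT'=OPT-c_h$. Run the subalgorithm of [12] on it, but stop as soon as the stated condition on violations holds.

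If nothing is selected, we are done. Otherwise, let $S'$ be the set held before the last selection, and let $q$ be the number of rows it violates. Then $q\ge(1+\delta)p$ and $q>p$. Every infeasible set produced by the subalgorithm meets the hypotheses of [12, Lemma 4] (see the proof of [12, Lemma 5]). Inequalities (17) and (19) of [12], whose derivations use only $\alpha\ge f$, give

$$\alpha\,OPT'-c(S')\ge\big((\alpha-1)q-\alpha p\big)z$$

for a dual variable $z\ge0$. The right side is nonnegative because $(\alpha-1)(1+\delta)\ge\alpha$. The total cost is thus at most $\alpha\,OPT'+2c_h\le\alpha\,OPT$. □

Now let $f\ge L$, so that $\psi\ge1/L$. If $\psi=1$, or if $\delta$ exceeds an absolute constant, Lemma 5 already gives the ratio $O(f+\psi/\delta)$. We therefore assume that $\delta$ is small and $\psi<1$, which implies $f\le L^3$. For a large absolute constant $C_1$, define

$$\gamma=\frac L{64f},\qquad\beta=\frac{16C_1^2}{\delta L\gamma\ln(1/\gamma)}.\tag{15}$$

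Then $1/(L\delta)\le\beta=O(\psi/\delta)$.

Let $N_i=\{j:u_{ij}>0\}$. For $A\subseteq N_i$, put $d_i(A)=\max\{0,d_i-\sum_{j\in A}u_{ij}\}$ and $u_{ij}(A)=\min\{u_{ij},d_i(A)\}$. Every set $S$ that satisfies row $i$ obeys the knapsack-cover inequalities $\sum_{j\in S\setminus A}u_{ij}(A)\ge d_i(A)$ of Carr et al. [1]. We use them in a semidefinite program with vectors $v_j$ and $w_i$, where $x_j=\|v_j\|^2$ and $y_i=\|w_i\|^2$:

$$
\begin{array}{ll}
\sum_jc_jx_j\le B,\qquad\big\|\sum_jc_jv_j\big\|^2\le B^2,\\[2pt]
\sum_iy_i\ge m-p,\qquad y_i\le1,&\forall i,\\[2pt]
\sum_{j\in N_i\setminus A}u_{ij}(A)\,w_i\cdot v_j\ge d_i(A)y_i,&\forall i,\ \forall A\subseteq N_i,\\[2pt]
v_j\cdot v_{j'}\ge0,\qquad w_i\cdot v_j\ge0,&\forall i,j,j'.
\end{array}\tag{16}
$$

If $B\ge OPT$, an optimal solution of PCIP gives a one-dimensional 0–1 solution of (16). The program has polynomial size for fixed $f$. As is customary, we ignore the exponentially small errors in solving it and in sampling Gaussians. We combine Gaussian threshold rounding [4] with independent rounding. Let $\bar\Phi$ denote the upper tail of the standard normal distribution.

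**The rounding algorithm**

**Step 1:** Apply Lemma 5 with $L\delta$ in place of $\delta$, and select its output. Remove the selected variables and the satisfied rows, and reduce the other demands accordingly. From now on, $m$ and (16) refer to this residual instance. If $m\le(1+\delta)p$, stop. If the variables of cost zero form a feasible set, select them and stop.

**Step 2:** By trying powers of two, guess $B$ between the residual optimal value and twice that value. Solve (16).

**Step 3:** For each $j$ with $x_j>0$, put $\pi_j=\min\{1,\beta x_j\}$ and $\tau_j=\bar\Phi^{-1}(\pi_j)$, where $\bar\Phi^{-1}(1)=-\infty$. Draw a standard Gaussian vector $g$, and let $g_j=g\cdot v_j/\|v_j\|$. Let $S_1=\{j:g_j\ge\tau_j\}$, and let $S_2$ contain each $j$ independently with probability $\pi_j$. Select $S=S_1\cup S_2$.

**Lemma 6.** *We have $\Pr[c(S)>4\beta B]\le2L\delta$.*

*Proof.* Both $c(S_1)$ and $c(S_2)$ have mean at most $\beta B$. By the Hermite expansion, functions of two jointly Gaussian variables with correlation $\rho\ge0$ have correlation at most $\rho$. The indicators of $j\in S_1$ and $j'\in S_1$ therefore have covariance at most

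$$\frac{v_j\cdot v_{j'}}{\sqrt{x_jx_{j'}}}\sqrt{\pi_j\pi_{j'}}\le\beta\,v_j\cdot v_{j'}.$$

Hence $\operatorname{Var}c(S_1)\le\beta B^2$. Since the inner products are nonnegative, we also have $\operatorname{Var}c(S_2)\le\beta\sum_jc_j^2x_j\le\beta B^2$. Chebyshev's inequality bounds the probability by $2/\beta\le2L\delta$. □

**Lemma 7.** *(a) If $y_i\ge4f^2/\beta$, then $S$ always satisfies row $i$.*

*(b) If $y_i\ge\delta/4$, then $S$ satisfies row $i$ with probability at least $\sqrt\delta/f^3$.*

*Proof.* (a) Let $A=\{j\in N_i:\beta x_j\ge1\}$, so that $A\subseteq S$. Every other $j\in N_i$ has $w_i\cdot v_j\le\sqrt{y_i/\beta}\le y_i/(2f)$. By (16), $d_i(A)y_i\le d_i(A)y_i/2$, and thus $d_i(A)=0$.

(b) Put $a_j=w_i\cdot v_j/y_i$. We consider only the indices $j\in N_i$ with $a_j>0$. Let $A=\{j:a_j\ge1/8\}$. Call $j\notin A$ *deficient* if $D_j:=4a_j/\pi_j>1$, and call a deficient index *light* if $a_j\sqrt{D_j}\le\gamma$.

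Define a second law $\widetilde\Pr$ by making two changes. The vector $g$ has mean $\frac12\sqrt L\,w_i/\|w_i\|$, and each light $j$ enters $S_2$ with probability $4a_j$. We show that the row is often satisfied under this law, and then return to the original law.

If $\pi_j<1$, then by (15) the new mean of $g_j$ is

$$\theta_j=\frac{\sqrt L}2\,a_j\sqrt{\frac{y_i}{x_j}}\ge\frac{C_1a_j}{\sqrt{\pi_j\gamma\ln(1/\gamma)}}.\tag{17}$$

*Indices in $A$.* Suppose that $j\in A$ and $\pi_j<1$. Both $\tau_j\le\sqrt{2\ln(1/\pi_j)}$ and $\sqrt{2\ln(1/\gamma)}$ are at most $\sqrt{2/(\pi_j\gamma\ln(1/\gamma))}$. For $C_1\ge23$, (17) gives $\theta_j-\tau_j\ge\sqrt{2\ln(1/\gamma)}$. Hence

$$\widetilde\Pr[j\in S]\ge1-\gamma\qquad\text{for all }j\in A.\tag{18}$$

*Indices outside $A$.* We claim that

$$\widetilde\Pr[j\in S]\ge4a_j\qquad\text{for all }j\notin A.\tag{19}$$

This is immediate unless $j$ is deficient and not light. In that case, let $\tau'=\bar\Phi^{-1}(4a_j)>0$. The normal hazard rate $-\bar\Phi'/\bar\Phi$ is increasing. By the standard tail estimates, its value at $\tau'$ is at least $c_0\sqrt{\ln(1/a_j)}$ for an absolute constant $c_0>0$. Integrating it from $\tau'$ to $\tau_j$ gives

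$$\tau_j-\tau'\le\frac{\ln D_j}{c_0\sqrt{\ln(1/a_j)}}.$$

We have $a_j\sqrt{D_j}\ge\max\{a_j,\gamma\}$, and $x\ln(1/x)$ increases on $(0,1/8]$. It follows that $a_j\sqrt{D_j}\ln(1/a_j)\ge\gamma\ln(1/\gamma)$. By (17),

$$\theta_j^2\ln(1/a_j)\ge\frac{C_1^2}4\cdot\frac{a_jD_j\ln(1/a_j)}{\gamma\ln(1/\gamma)}\ge\frac{C_1^2}4\sqrt{D_j}\ge\Big(\frac{C_1}8\ln D_j\Big)^2.$$

For $C_1\ge8/c_0$, we obtain $\theta_j\ge\tau_j-\tau'$, which proves (19).

*The row under $\widetilde\Pr$.* Let $E$ be the event that row $i$ is satisfied. If $d_i(A)>0$, put

$$Z=\sum_{j\in(S\cap N_i)\setminus A}\frac{u_{ij}(A)}{d_i(A)}.$$

By (16) and (19), $Z$ has mean at least 4. Since $Z\le f$, we get $\widetilde\Pr[Z\ge1]\ge1/f$. If $d_i(A)=0$, put $Z=1$. In either case, $E$ occurs whenever $A\subseteq S$ and $Z\ge1$.

By Pitt's theorem [7], jointly Gaussian variables with nonnegative covariances are associated, which means that increasing events are nonnegatively correlated. This applies to the $g_j$, and association is preserved when the independent coins of $S_2$ are added. With (18), we obtain

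$$\widetilde\Pr[E]\ge(1-\gamma)^f/f\ge e^{-L/32}/f.$$

*Change of measure.* Let $\Lambda=d\widetilde\Pr/d\Pr$. The Gaussian shift contributes the factor $e^{3L/32}$ to $\mathbb E\Lambda^{3/2}$. Each light index contributes the factor

$$\frac{(4a_j)^{3/2}}{\sqrt{\pi_j}}+\frac{(1-4a_j)^{3/2}}{\sqrt{1-\pi_j}}\le4\gamma+1.$$

Thus $\mathbb E\Lambda^{3/2}\le e^{3L/32+4\gamma f}=e^{5L/32}$. By Hölder's inequality,

$$\Pr[E]\ge\frac{\widetilde\Pr[E]^3}{(\mathbb E\Lambda^{3/2})^2}\ge\frac{e^{-13L/32}}{f^3}\ge\frac{\sqrt\delta}{f^3}.\qquad\square$$

**Theorem 3.** *For all $\delta\le1/3$ and $f\ge L$, we have $\alpha^*(f,\delta)=O(f+\psi/\delta)$.*

*Proof.* As noted above, we may assume that $\delta$ is small and $f\le L^3$. Step 1 costs at most $\max\{f,1+1/(L\delta)\}\,OPT=O(f+\psi/\delta)\,OPT$. If the algorithm continues, then $B\le2\,OPT$ and $p<m\le(1+L\delta)p\le2p$. It remains to satisfy $k=m-(1+\delta)p\le L\delta m$ rows.

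If at least $k$ rows have $y_i\ge4f^2/\beta$, then Lemma 7(a) shows that $S$ always satisfies enough rows. Otherwise, the values $y_i<4f^2/\beta$ sum to at least $m-p-k=\delta p\ge\delta m/2$. The values below $\delta/4$ contribute at most $\delta m/4$ to this sum. The number of rows with $y_i\ge\delta/4$ is therefore at least

$$\frac{\delta m}4\cdot\frac\beta{4f^2}\ge\frac m{16Lf^2}.$$

By Lemma 7(b), the expected fraction of satisfied rows is at least $\sqrt\delta/(16Lf^5)$. This exceeds $4L\delta$ because $f\le L^3$ and $\delta$ is small. Hence the fraction is at least $L\delta$ with probability at least $3L\delta$.

In both cases, Lemma 6 shows that with probability at least $\delta$, the set $S$ satisfies at least $k$ rows and costs at most $4\beta B=O(\psi/\delta)\,OPT$. Repeat Step 3 $\lceil2/\delta\rceil$ times for each guess of $B$, and return the cheapest outcome with at most $(1+\delta)p$ violations. This succeeds with probability at least $1-e^{-2}>2/3$. □

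Since $\alpha^*(f,\delta)$ is nondecreasing in $f$, Theorem 3 gives $\alpha^*(f,\delta)=o(1/\delta)$ whenever $\delta\to0$ and $f=o(L^2\ln L)$. The order of the condition on $f$ in Theorem 1 is therefore best possible.

## 5 Conclusion

The ratio $\max\{f,p+1\}$ of [12] is one point on the curve $\max\{f,1+1/\delta\}$. Under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, this curve is asymptotically optimal when $f$ is much larger than $\ln^2(1/\delta)\ln\ln(1/\delta)$. Below that threshold, semidefinite rounding improves on it, and the improvement is optimal up to a constant factor for $f\ge\ln(1/\delta)$. We have not determined the order of $\alpha^*(f,\delta)$ for smaller $f$, and we do not know whether SSEH can be removed from the lower bounds.
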